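# Choosing a Tier Is a Binary Search: Sharp Competitive Ratios for LLM Routing Under the Switching Tax

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-turn router that changes models pays again for context the new model has not cached. For $K$ ordered tiers, Anonymous (2026) state a competitive ratio of $(1+\sqrt{1+\kappa})\rho$ against a restricted benchmark, where $\rho$ and $\kappa$ are unbounded parameters of the session. We determine the optimal ratio of the bill against the unrestricted optimum, including its leading constant. For every cache retention $q\in[0,1]$ and any context growth, it is $(1+o(1))\log_2K$ for deterministic policies and $(\frac12+o(1))\log_2K$ for randomised ones. Neither $\rho$ nor $\kappa$ appears, and the policy needs no forecast of the session. The earlier bound fails for $K\ge8$, and its threshold policy can pay $\Omega(K)$ times the optimum. A $K$-independent guarantee does hold in terms of the price sheet. If each model's three prices lie within a factor $G$ of one another, the optimal ratios are $(1+o(1))\log_2\log_2G$ and half of that.

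## 1 Introduction

Each step of an agent session needs a model of at least some tier. A router that sits too high pays rent, and a router that moves pays to rebuild a cache. The price of the rebuild grows with the context and depends on when the destination was last used.

**The threshold theorem.** Anonymous (2026), whose billing model we adopt, treat the decision as ski rental. Their policy holds its tier until the accumulated rent reaches $\sqrt{1+\kappa}$ times the downgrade tax, and then drops. Their Theorem 1 asserts a ratio of $(1+\sqrt{1+\kappa})\rho$ for every $K$. Here $\rho$ bounds the growth of that tax, and $\kappa$ bounds the later upgrade taxes relative to it. Cost is counted above a floor, and the benchmark may not upgrade in advance.

**Where to move.** With many tiers the router must also choose a destination. A forced upgrade shows that its tier was too low, and accumulated rent suggests that it was too high. These are the two answers of a binary search. The search is hard because its target moves, its queries get dearer over time, and retention lets the optimum revisit a tier almost for free while the router pays in full for each new one.

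**Contributions.** Table 1 summarises the results. Throughout, $\alpha=1$ for deterministic policies and $\alpha=\frac12$ for randomised ones.

Table 1: Results and where they are proved.

| claim | statement | proof |
|---|---|---|
| The optimal ratio is $(\alpha+o(1))\log_2K$ for every $q$ | Thm. 1 | App. A.2–A.7 |
| The factor $\alpha\log_2 n$ multiplies only cache writes, and $n$ counts only tiers of similar price | Thm. 2 | App. A.2–A.6 |
| The bound holds above the floor, up to an additive term | Cor. 1 | §4 |
| Price spread $G$ gives the $K$-independent ratio $(\alpha+o(1))\log_2\log_2G$, which is optimal | Thm. 3 | App. A.8 |
| The threshold bound fails for $K\ge8$ | Prop. 1 | App. A.9 |

## 2 Related Work

**Cache-aware routing.** Anonymous (2026) is the closest work. Agarwal et al. (2026) replay routing policies with per-model caches. Miao et al. (2026) optimise routing and cache retention across servers in a stochastic model. Schiavo (2026) studies when to summarise a history as repeated rent-or-buy.

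**Task systems.** Ski rental (Karlin et al., 1988) and multi-state power-down (Augustine et al., 2008) have constant ratios, and in both there is only one level of demand to return to. At $q=0$ and constant context, our problem is a metrical task system (Borodin et al., 1992) on a weighted star. General methods then give $O(K)$ deterministically and $O(\log K)$ with randomisation (Bubeck et al., 2019). Gan et al. (2026) obtain a deterministic ratio linear in the number of request types for service systems on such stars. Yi & Zhang (2009) obtain a logarithmic ratio by halving in online tracking, where moves have unit cost.

**Hitting intervals.** Take $q=1$, constant context, equal taxes, and rents that are either negligible or prohibitive. The problem then becomes online interval hitting. Even & Smorodinsky (2014) show that its deterministic ratio is $\lfloor\log_2K\rfloor+1$. Zhou et al. (2026) achieve $\frac12\log_2K+O(\sqrt{\log K})$ with a randomly shifted dyadic ranking. Our Lemma 2 is the ranking argument of these two papers, and our lower bound encodes the halving adversary in a price sheet. Our contribution is that the same leading constants hold with rents, unequal taxes, growing context and every $q$. In their special case, their lower-order terms are better than ours.

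**Search with errors.** Checking both ends of a tree node and backtracking is due to Feige et al. (1994). Emamjomeh-Zadeh et al. (2020) study search for a moving target. Simulating a discrete policy in continuous time follows Borodin et al. (1992).

## 3 The Bill and Its Closed Form

**Billing.** Tier $m\in\{1,\dots,K\}$ has read, write and output prices with $0\le p^{\rm cr}_m<p^{\rm cw}_m$ and $p^{\rm out}_m\ge0$. Each price is non-decreasing in $m$. Put $\beta_m=p^{\rm cw}_m-p^{\rm cr}_m$.

Step $t\le T$ reveals a requirement $\ell_t$, a prompt length $c_t$ and an output length $o_t$, where $0=c_0<c_1\le c_2\le\cdots$. The policy picks a tier $m\ge\ell_t$ and pays
$$p^{\rm cr}_m\,y+p^{\rm cw}_m(c_t-y)+p^{\rm out}_mo_t .$$
The cached prefix $y$ is $c_{t-1}$ if $m$ served step $t-1$. It is $qc_s$ if $m$ last served a step $s<t-1$, and $0$ if $m$ is new.

A policy knows the prices and $q$, but not $T$. As in the threshold policy, the current step's costs are visible before the choice. OPT is the least bill of any feasible plan. A policy is $\Gamma$-competitive if its expected bill is at most $\Gamma\cdot\mathrm{OPT}$ on every fixed session.

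**Closed form.** Let $r_t(m)=p^{\rm cr}_mc_t+p^{\rm out}_mo_t$ and $F_0=\sum_tr_t(\ell_t)$. The *rent* $f_t(m)=\max\{0,r_t(m)-r_t(\ell_t)\}$ is non-decreasing in $m$. A plan $P=(m_t)$ pays total rent $R(P)=\sum_tf_t(m_t)$.

A *stay* is a maximal run of steps on one tier. It is *final* if that tier is never used again. For weights $w$, writing $m$ for a stay's tier and $e$ for its last step, define
$$W_w(P)=\sum_{\text{final stays}}w_mc_e+(1-q)\sum_{\text{other stays}}w_mc_e. \tag{1}$$

**Lemma 1 (Writes telescope).** For every feasible plan, $\mathrm{bill}(P)=F_0+R(P)+W_\beta(P)$ and $W_{p^{\rm cw}}(P)\le\mathrm{bill}(P)$.

Each stay is thus priced at the context where it ends. A search conducted during a stay of the optimum takes place at no larger a context. This is why $\rho$ can be removed.

## 4 Sharp Guarantees

Let $\mathrm{CR}_\alpha(K,q)$ be the supremum, over pools of $K$ tiers, of the best deterministic ($\alpha=1$) or randomised ($\alpha=\frac12$) competitive ratio.

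**Theorem 1 (The optimal ratio).** For every $q\in[0,1]$,
$$\alpha\lfloor\log_2K\rfloor+1\ \le\ \mathrm{CR}_\alpha(K,q)\ \le\ \alpha\log_2K+O\!\left(\frac{\log K}{\sqrt{\log\log K}}\right)$$
as $K\to\infty$. The implied constant is absolute.

The upper bound comes from a finer statement.

**Theorem 2 (Rent and writes separated).** There is an absolute constant $C$ with the following property. Let $w\ge\beta$ be non-decreasing, and suppose no interval $(z,2z]$ contains the weights of more than $n$ tiers. For every integer $k\ge1$, every $q$, every session and every feasible plan $P$, the policy of §5 satisfies
$$\mathbb E[\mathrm{bill}]-F_0\le\Big(\alpha+\frac C{\sqrt k}\Big)\log_2n\cdot W_w(P)+C\,8^k\big(W_w(P)+R(P)\big). \tag{2}$$
The randomised version draws $k$ random bits in total.

Take $k=\max\{1,\lfloor\frac14\log_2\log_22n\rfloor\}$ and set
$$\Gamma_\alpha(n)=\Big(\alpha+\frac C{\sqrt k}\Big)\log_2n+2C8^k+1=\alpha\log_2n+O\!\left(\frac{\log n}{\sqrt{\log\log n}}\right).$$
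With $w=p^{\rm cw}$, Lemma 1 shows that the policy is $\Gamma_\alpha(n)$-competitive. Taking $n=K$ gives the upper bound of Theorem 1. A ladder with boundedly many tiers per doubling of the write price has a constant ratio, however long it is.

**Cost above the floor.** Anonymous (2026) subtract the cost of running warm at the requirement. In our notation this is $F=F_0+A$, where $A=\sum_t\beta_{\ell_t}(c_t-c_{t-1})$. Taking $w=\beta$ in Eq. 2 gives $\mathbb E[\mathrm{bill}]-F_0\le\Gamma_\alpha(K)(\mathrm{OPT}-F_0)$, which rearranges as follows.

**Corollary 1 (Excess cost).** If $\beta$ is non-decreasing, then with $\Gamma=\Gamma_\alpha(K)$,
$$\mathbb E[\mathrm{bill}]-F\le\Gamma\,(\mathrm{OPT}-F)+(\Gamma-1)A,\qquad A\le\beta_Kc_T .$$

The quantity $A$ is at most one rebuild of the final context, whatever the number of switches. Some additive term is needed against the unrestricted optimum, as Anonymous (2026, App. M.2) observe.

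**Independence of $K$.** A pool with positive prices has *spread* at most $G$ if, for each tier, the largest of its three prices is at most $G$ times the smallest. Prices may differ arbitrarily between tiers.

**Theorem 3 (A sharp $K$-independent ratio).** Over pools of spread at most $G$ with any number of tiers, the optimal competitive ratio is $(\alpha+o(1))\log_2\log_2G$ as $G\to\infty$, uniformly in $q$.

**Proposition 1 (The threshold policy on many tiers).** For every $K\ge8$ there is an instance with $\rho=1$ and $\kappa=K-1$ on which the threshold policy has excess ratio at least $K/2>1+\sqrt{1+\kappa}$. The comparison plan upgrades only when forced and never exceeds the running maximum requirement. The ratio of the total bills is at least $(K+3)/5$.

The proposition does not affect the two-tier case of the earlier theorem.

## 5 A Search Policy

The policy walks on a search tree over the tiers. It explores a new part of the tree only after enough evidence has been deposited there. It also remembers the result of each search, so that a growing context does not force a repeat.

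Fix $w,n,k$ as in Theorem 2. Put $b=2^k$, $\varepsilon=k^{-1/2}$ and $d=\max\{1,\lceil(\log_2n)/k\rceil\}$. The deterministic policy uses the shift $\xi=0$. The randomised policy draws $\xi$ once, uniformly from $\{0,\dots,b-1\}$.

**Classes and epochs.** Class $j$ consists of the tiers with $\omega_{j-1}<w_m\le\omega_j$, where $\omega_j=(1+\varepsilon)^j$. It is an interval of at most $n$ tiers. Epoch $i$ consists of the steps with $2^{i-1}<c_t\le2^i$.

**Trees.** A class with tiers $a,\dots,z$ has *positions* $0,\dots,b^d$. Position $p$ stands for tier $\min\{a+p,z\}$, and tier $u$ has position $\mathrm{pos}(u)=u-a$.

The root of the class's tree is $[0,b^d)$. A node $x=[x_0,x_b)$ has equally spaced *boundaries* $x_0<\dots<x_b$ and children $[x_{v-1},x_v)$. Unit intervals are leaves, and "node" always means an internal node. An interval *contains* tier $u$ of the class if it contains $\mathrm{pos}(u)$. Every tier lies in $d$ nodes.

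Each class has a *pointer* to one of its nodes. Each node has a *hint*, which is one of its children and is initially arbitrary.

**Virtual time.** Step $t$ is the time interval $[t-1,t)$, during which tier $m$ accrues rent at rate $f_t(m)$. On seeing the step, the policy simulates the process below through that interval. It then serves the step with the lowest tier that the process occupied for positive time. Events at time $t$ belong to step $t+1$.

**Tests.** A *test* of a set $J$ of positions occupies one position of $J$ until it obtains an answer:

- *low*, as soon as the requirement exceeds the tier of $\min J$;
- *high*, as soon as the rent of the tier of $\max J$, accumulated since the test began, reaches a given threshold.

Ties are answered low. The set $J$ is either a single position or a run of consecutive inner boundaries of a node. In the second case the test occupies the $x_v\in J$ for which $v+\xi$ is divisible by the highest power of two.

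To *check* an interval, test its left end and then its right end. The check *passes* if the answers are low and high, in that order.

To *delete* after a test, remove $\min J$ if the answer was low and $\max J$ if it was high. Suppose $J=\{x_1,\dots,x_{b-1}\}$ is emptied with exactly $v-1$ low deletions. The *outcome* is then the child $[x_{v-1},x_v)$.

**Rounds.** Rounds run one after another. A round that starts in step $s$ of epoch $i$ has *allowance* $\sigma=1-q+s^{-2}\le2$. Its tests in class $j$ use the threshold $\sigma\omega_j2^i/b$.

1. *Climb.* Let $j$ be the class of the current requirement, and test its top tier. Repeat this until the answer is high.
2. *Locate.* Check the node $x$ under the pointer of class $j$. If the check fails, move the pointer to the parent, if there is one, and end the round.
3. *Act* once according to the mode of $x$, and end the round.

A node advances through five modes in the following order.

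| mode | action | advances when |
|---|---|---|
| closed | Deposit $\sigma$. | deposits in this mode reach 1 |
| hinted | Check the hint. If it passes, move the pointer there. Otherwise deposit $\sigma$. | deposits in this mode reach 1 |
| searching | Continue the node's search. | the search finishes |
| re-hinted | As for hinted. | deposits in this mode reach 1 |
| open | Sweep, and move the pointer to the outcome. | never |

A pointer move to a leaf is omitted.

A *sweep* starts with $J=\{x_1,\dots,x_{b-1}\}$ and repeatedly tests and deletes until $J$ is empty.

A *search* starts with the same $J$ and two empty accounts, one for each answer. It keeps them between rounds. A round repeats the following while it has allowance left and $J\neq\emptyset$:

- Test $J$.
- Deposit unspent allowance in the account of the answer, until that account holds $1/b$ or the allowance is gone.
- If the account holds $1/b$, empty it and delete.

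When $J$ is empty the search finishes, and its outcome becomes the hint.

**Resets.** When an epoch begins, the running round is cut before any other event. All pointers return to their roots, and all nodes become closed with no deposits. Only the hints are kept. The end of the session also cuts the running round.

## 6 Conclusion

The worst-case cost of routing over ordered tiers is that of a binary search. Retention and context growth leave its leading constant unchanged, and randomisation halves it. We have not optimised the lower-order terms, and for a small pool a simpler policy may well be cheaper. The exact second-order term remains open, as do the cases of shrinking contexts and of output lengths revealed only after the call.

## A Proofs

All implied constants are absolute.

### A.1 Lemma 1: writes telescope

A step on tier $m$ costs $r_t(m)+\beta_m(c_t-y)$. Let the stays on $m$ end at steps $e_1<\dots<e_g$, and put $e_0=0$. Over the $h$-th stay, the terms $c_t-y$ sum to $c_{e_h}-qc_{e_{h-1}}$. Summing over $h$ gives $c_{e_g}+(1-q)\sum_{h<g}c_{e_h}$, which proves the identity. The inequality follows from
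$$W_{p^{\rm cw}}(P)-W_\beta(P)\le\sum_tp^{\rm cr}_{m_t}c_t\le F_0+R(P).\qquad\square$$

### A.2 Theorem 2: from the virtual process to the bill

**The policy is well defined.** Each repetition of a climb raises the class, so a round has finitely many tests. Every completed round contains a high answer. During a fixed step the thresholds are bounded away from zero and the rent rates are bounded, so the step contains finitely many rounds. A test runs for positive time only while the tier of $\min J$ meets the requirement. The served tier is therefore feasible.

Answers depend only on $\min J$ and $\max J$. Hence **all tests, answers, times, deposits and pointer moves are independent of $\xi$**. Only the occupied positions are random.

**Lemma 2 (Dyadic ranking; Even & Smorodinsky, 2014; Zhou et al., 2026).** In a search or sweep, the chosen position changes only when it is deleted. The expected number of positions chosen is at most $H:=\alpha k+1$.

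*Proof.* Between two positive integers of equal 2-adic valuation lies one of higher valuation. The maximiser in an interval is therefore unique, and it remains the maximiser until it is deleted. For $\xi=0$ the successive choices have strictly decreasing valuations in $\{0,\dots,k-1\}$.

For random $\xi$, extend the deletions if necessary until $J$ is empty, and count those that remove the chosen position. Suppose the end $x_v$ is deleted when $|J|=L$, and let $\nu$ be the valuation of $v+\xi$. If $2^\nu<L$, the index $2^\nu$ places further in has higher valuation. So $x_v$ is the chosen position only if $2^{\lceil\log_2L\rceil}$ divides $v+\xi$. The expected count is at most $\sum_{L=1}^{b-1}2^{-\lceil\log_2L\rceil}\le1+k/2$. □

**Visits.** Each test of a climb or check is one *visit*. In a search or sweep, a maximal run of tests within one round on the same position is one visit. Visits of length zero are ignored. The *context* of a visit is $c_t$ for the last step $t$ in which it spends positive time. We claim
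$$\mathrm{bill}-F_0\le\text{virtual rent}+(1-q)\sum_{\text{visits}}w_{\rm tier}\cdot\text{context}+q\sum_{m\text{ visited}}w_m\cdot(\text{context of last visit to }m). \tag{3}$$

The served tier has the least rent among those occupied in the step, so the real rent is at most the virtual rent. Assign each stay of the policy to a visit to its tier that spends positive time in the stay's last step. Two stays ending at steps $e<e'$ cannot share a visit. Such a visit would cover all of step $e+1$, and the first stay would not end at $e$. Eq. 3 now follows from Lemma 1 and $\beta\le w$.

### A.3 Theorem 2: clean and dirty rounds

Fix a session and a feasible plan $P$. From now on, stays are stays of $P$. Write $W=W_w(P)$ and $R=R(P)$, and let $U\le W$ be the first sum in Eq. 1. Every stay on a tier $u$ ending at step $e$ has $w_uc_e\le U$.

Let $S_i$ be the set of tiers that $P$ uses in epoch $i$ or later. Summing a geometric series for each tier gives
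$$\sum_i2^i\sum_{u\in S_i}w_u\le4U. \tag{4}$$
We also use $\omega_j\le2w_u$ for every $u$ in class $j$ or higher, and $\sum_{j'\le j}\omega_{j'}\le2\omega_j/\varepsilon$.

A round in epoch $i$ whose last climb test is in class $j$ has *stake* $\mu=\sigma\omega_j2^i$. The round is *clean* if all of the following hold:

1. It is not cut.
2. Its closed time span lies within one stay.
3. $P$ accrues rent less than $\mu/b$ during it.

The tier of that stay is the round's *target*. All other rounds are *dirty*, and $Z$ denotes their total stake.

**Lemma 3 (Dirty rounds are paid for).** $Z=O(W+bR)$.

*Proof.* Rounds that violate condition 3 have total stake at most $bR$.

For any other dirty round, consider the stay in progress when its last climb test begins. Let $u$ be its tier and $e$ its last step. The requirement is then in class $j$, so $\omega_j\le2w_u$. Also $u\in S_i$ and $2^i\le2c_e$.

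There is at most one cut round per epoch, and it has $\mu\le4w_u2^i$. By Eq. 4, cut rounds contribute $O(U)$.

Now take an uncut round with span $[\tau_0,\tau_1]$ that violates condition 2. The chosen stay begins or ends at an integer time in $(\tau_0,\tau_1]$. These half-open spans are disjoint, so each stay is chosen at most twice. Moreover, at most one such round starts in any given step $s$. Since $\mu\le4(1-q+s^{-2})w_uc_e$, these rounds contribute at most $8W+4U\sum_ss^{-2}$. □

**Lemma 4 (Clean rounds are truthful).** The target $u$ of a clean round lies in the round's class $j$. After the climb, a low answer implies $\mathrm{pos}(u)>\min J$, and a high answer implies $\mathrm{pos}(u)<\max J$. The round either deposits at a node containing $u$ or moves the pointer one edge towards the leaf of $u$.

*Proof.* A low answer shows that $u$ exceeds the tier of $\min J$, because $P$ is feasible. A high answer in class $j$ shows that $u$ is below the tier of $\max J$. Otherwise monotonicity of the rent would make $P$ pay at least $\mu/b$.

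The last climb test begins with the requirement in class $j$ and ends high, so $u$ is in class $j$. The claims about positions follow because the map from positions to tiers is monotone.

Consequently a passed check has $\mathrm{pos}(u)$ strictly between the two ends, and a failed check has $\mathrm{pos}(u)$ outside the interval. The outcome of a sweep also has $\mathrm{pos}(u)$ strictly between its ends. In particular the check of a root passes, and no move to a leaf is attempted. The last claim follows from the table of modes. □

### A.4 Theorem 2: the total stake

Give a pair $(x,i)$, consisting of a node in class $j$ and an epoch, the *weight* $\omega_j2^i$. The pair is *live* if $x$ contains a tier of $S_i$. By Eq. 4, the live pairs have total weight at most $8dU$.

A *segment* is the part of one stay that lies in one epoch. A clean pointer move is a *correction* if the previous crossing of its edge in the same epoch was made by a dirty round. Every other clean move is *fresh*.

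**Lemma 5 (Few moves).** A segment has at most $2d$ fresh moves. Its downward fresh moves leave distinct nodes, all containing its tier. Corrections have total stake at most $Z$. The total stake $M$ of all rounds is $O(dW+Z)$.

*Proof.* Take a fresh move in a segment. Suppose its edge has already been crossed since the segment's first clean round began. The latest such crossing led away from the target, so it was dirty by Lemma 4. The move would then be a correction.

Each fresh move is therefore the first crossing of its edge in this period, and it leads towards the target. Its edge lies on the path from the pointer's initial place in this period to the target's leaf. This proves the first two claims.

Each correction undoes a different dirty move in the same class and epoch. Allowances never increase, so corrections have total stake at most $Z$.

For a stay on $u$ covering steps $s,\dots,e$, a clean round in epoch $i$ has stake at most $2(1-q+s^{-2})w_u2^i$. Summed over the stay's epochs, its fresh moves have stake at most $16d(1-q+s^{-2})w_uc_e$. The sum over all stays is at most $16d(W+2U)$.

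The remaining clean rounds deposit at live pairs. At one pair, the depositing rounds of the closed, hinted and re-hinted modes have total allowance at most 3 per mode. A search absorbs at most $(b+1)/b$, and each of its clean rounds spends its whole allowance unless it finishes the search. Those rounds thus have total allowance at most 4. Clean depositing rounds therefore have total stake at most $13\cdot8dU$. □

### A.5 Theorem 2: most nodes are searched once

A pair $(x,i)$ is *spoiled* if dirty rounds deposit at least $1/b$ at $x$ during epoch $i$. It is *bad* if either of the following holds, and *good* otherwise:

- Two children of $x$ contain tiers of $S_i$.
- The pair $(x,i')$ is spoiled for some $i'\ge i$.

If $(x,i)$ is good, then so is $(x,i')$ for every $i'\ge i$.

In each tree, the nodes of the first kind are no more numerous than the tiers of $S_i$ in that tree. Spoiled pairs have total weight at most $bZ$, since a round deposits at most its allowance. Including all earlier epochs at most doubles this weight. The total weight $B$ of the bad pairs therefore satisfies
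$$B\le8U+2bZ. \tag{5}$$

**Lemma 6 (Good pairs).**

(a) If $x$ advances from closed in epoch $i$, then $(x,i)$ is live or bad. If $x$ becomes open, then $(x,i)$ is bad.

(b) Over the whole session, each node has at most one search that finishes at a good pair. That search receives a clean deposit. After its last clean deposit, and the deletion this may trigger, $|J|\le2$.

(c) The good pairs at which a search begins but does not finish have total weight at most $8U$.

*Proof.* Let $(x,i)$ be good, and suppose $x$ advances from closed in epoch $i$. Dirty deposits at this pair total less than $1/b$. So whenever deposits reach a mode's limit of 1 or fill a search account, they include a positive clean deposit.

By Lemma 4, $x$ then contains a tier of $S_i$. Since the pair is good, exactly one child $x^*$ does. Every clean round that acts at $x$ in this epoch has its target in $x^*$. Two facts follow.

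*First, if the hint is $x^*$, the node does not advance from the hinted or re-hinted mode.* Every clean check of that hint passes, so the mode receives no clean deposit.

*Second, a finished search has outcome $x^*$.* Between two low deletions $\min J$ is fixed. Each low deletion of a boundary $x_v$ is therefore supported by a clean low answer at $x_v$, so $x^*$ lies to the right of $x_v$. Symmetrically, $x^*$ lies to the left of every boundary deleted as high.

Together these facts show that $x$ does not become open, which proves (a).

For (b), suppose a search finishes at $(x,i)$. In any later epoch $i'$ in which $x$ advances from closed, the unique child containing tiers of $S_{i'}\subseteq S_i$ is again $x^*$. By induction on $i'$ and the first fact, the hint remains $x^*$ and no new search begins.

The finished search made at least one deletion, so it received a clean deposit. The deposits after the last clean one total less than $1/b$, so each of the two accounts fills at most once more. Since $J$ ends empty, it had at most two elements at that point.

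For (c), suppose the search begins and does not finish. By the first fact, the hint differs from $x^*$ throughout the epoch. The pointer starts at the root and $x$ is never open, so the pointer never enters $x^*$. Hence no node strictly below $x$ that contains a tier of $S_i$ is reached in this epoch.

The nodes counted in (c) for epoch $i$ are thus pairwise disjoint within each tree, and each contains a tier of $S_i$. Eq. 4 gives the bound. □

### A.6 Theorem 2: the charging argument

We bound Eq. 3 in four parts. In its last sum, we may count a tier more than once.

The *owner* of a node is the tier, among those it contains, that $P$ uses last. A node containing no tier used by $P$ has no owner.

**(i) Per-round costs.** A test accrues rent at most its threshold. A round has at most $b+4$ tests after the climb, and its climb tests lie in distinct classes no higher than $j$. Its rent is therefore $O(\mu/\varepsilon)$.

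Since $1-q\le\sigma$, the $(1-q)$-terms of its climb, its checks and its last search visit also total $O(\mu/\varepsilon)$. Over all rounds this part is $O(M/\varepsilon)$.

**(ii) The $q$-terms of climbs, checks and sweeps.** In epoch $i$, every position visited in these ways is one of the following:

- an end of the root of a class that contains a requirement of the epoch;
- an end of one of the at most two hints of a node that advanced from closed;
- a boundary of an open node.

This list covers the check of a non-root node, because the pointer first entered that node through a hint or a sweep in the same epoch.

Charge $\omega_j2^i$ for each listed position. Some tier of $S_i$ is at least as high as every requirement of the epoch, so the first kind costs $O(U/\varepsilon)$ by Eq. 4. By Lemma 6(a), the other two kinds cost $O(dU+bB)$.

**(iii) The rest of the searches.** A search visit that is not the last of its round ends with the deletion of its position. Each position chosen in a search thus has at most one remaining $(1-q)$-term and one $q$-term. Together they cost at most $\omega_j$ times the context of its last visit in that search.

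Searches at bad pairs and unfinished searches use at most $b$ positions each. By Lemma 6(c), they cost at most $b(B+8U)$.

Now consider a search that finishes at a good pair $(x,i)$. Let the final stay of the owner of $x$ end at step $e$. At the search's last clean deposit, $P$ is on a tier contained in $x$. All earlier visits therefore have context at most $c_e$, and $2^i\le2c_e$. By Lemma 6(b), at most two positions are visited afterwards.

By Lemma 2, the expected cost of this search is at most $(H+4)\omega_jc_e$. Charge it to the owner's final stay, at node $x$. By Lemma 6(b), each node is used for at most one such charge.

**(iv) The $(1-q)$-terms of sweeps.** Sweeps in dirty rounds and in corrections cost at most $2bZ$.

Every other sweep produces a downward fresh move. It occurs at a bad pair by Lemma 6(a), and there is at most one per segment and node by Lemma 5. At each bad pair $(x,i)$, set aside the sweep belonging to the first segment of epoch $i$ and the sweep belonging to the final stay of the owner of $x$. These cost at most $2bB$.

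A remaining sweep belongs to a stay that began in the sweep's epoch. Each stay therefore has at most one remaining sweep at each node containing its tier. If the stay ends at step $e$, this sweep has expected cost at most $(1-q)H\omega_jc_e$ by Lemma 2. Charge it to that stay, at that node. The sweeps we set aside ensure that no stay is charged at the same node in both (iii) and (iv).

**Summing.** The choice of which searches and sweeps to charge is independent of $\xi$, so the expectations add. A stay on tier $u$ is charged at no more than $d$ nodes, and $\omega_j\le(1+\varepsilon)w_u$. Stays that are not final are charged only in (iv), with the factor $1-q$. By Eq. 1, the charges total at most $(1+\varepsilon)(H+4)dW$. Hence
$$\mathbb E[\mathrm{bill}]-F_0\le(1+\varepsilon)(H+4)\,dW+O\big((M+dU)/\varepsilon+b(Z+B+U)\big).$$

Apply Lemma 3, Lemma 5 and Eq. 5, and use $1/\varepsilon=\sqrt k\le b$. The error term becomes $O(d\sqrt k\,W+b^2W+b^3R)$. Substituting $H=\alpha k+1$, $d\le(\log_2n)/k+1$ and $b^3=8^k$ gives Eq. 2. □

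### A.7 Theorem 1: the lower bound

**The pool.** Let $h=\lfloor\log_2K\rfloor$ and $N=2^h$, and let $\Lambda\ge2$ be an integer. Set
$$p^{\rm cr}_m=\min\{1,\Lambda^{m-N-1}\},\qquad p^{\rm cw}_m=p^{\rm out}_m=1+p^{\rm cr}_m,\qquad c_t=1,\qquad o_t=0.$$
By Lemma 1, at every $q$ the bill is at least the read cost $\sum_tp^{\rm cr}_{m_t}$ plus the number of distinct tiers used.

**The session.** The *block* for an interval $[a,z]\subseteq[1,N]$ consists of $\Lambda^{N-z}$ steps with requirement $a$. Holding a tier of $[a,z]$ through the block has read cost at most $1/\Lambda$. Using no tier of $[a,z]$ has read cost at least 1.

Play the blocks of $I_0=[1,N]\supset I_1\supset\dots\supset I_h$, where each interval is the left or right half of the previous one. Holding the single tier of $I_h$ shows that $\mathrm{OPT}\le1+(h+1)/\Lambda$.

**The policy's bill.** Let $Y_i$ be the number of tiers of $I_i$ used before block $i$, so $Y_0=0$. Let $X_i$ be the number of tiers first used in block $i$, plus 1 if that block uses no tier of $I_i$. The bill is at least $\sum_iX_i$. Also $X_i+Y_i\ge1$, and at most $X_i+Y_i$ tiers of $I_i$ have been used by the end of block $i$.

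Against a deterministic policy, choose the half with fewer used tiers. Then
$$Y_{i+1}\le\lfloor(X_i+Y_i)/2\rfloor\le X_i+Y_i-1.$$
Against a randomised policy, choose the halves in advance by independent fair coins. Then
$$\mathbb EY_{i+1}\le\tfrac12\mathbb E(X_i+Y_i)\le\mathbb E(X_i+Y_i)-\tfrac12.$$

In both cases $\mathbb EX_i\ge\alpha+\mathbb EY_{i+1}-\mathbb EY_i$ for $i<h$, and $X_h\ge1-Y_h$. The expected bill is therefore at least $\alpha h+1$. Some fixed session has ratio at least
$$\frac{\alpha h+1}{1+(h+1)/\Lambda}. \tag{6}$$
Letting $\Lambda\to\infty$ completes the proof. □

### A.8 Theorem 3: bounded spread

**Upper bound.** Fix $\eta\in(0,1]$. Group the tiers whose three prices round up to the same powers of $1+\eta$. The groups are intervals. Keep only the top tier of each group, and round each requirement up to the top of its group.

Replace every tier in an optimal plan by the top of its group. Each price rises by a factor of at most $1+\eta$. The cached prefix $y$ does not shrink at any step, because holds remain holds and last uses can only become more recent. A step's cost is non-increasing in $y$. The optimum of the thinned instance is therefore at most $(1+\eta)\mathrm{OPT}$.

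Kept tiers with write price in $(z,2z]$ have all their prices in $[z/G,2zG]$. From one kept tier to the next, no rounded price falls and at least one rises. There are thus at most $n=O(\eta^{-1}\log2G)$ such tiers.

Theorem 2 with $w=p^{\rm cw}$ gives the ratio $(1+\eta)\Gamma_\alpha(n)$. With $\eta=1/\log_2\log_2G$, this is $(\alpha+o(1))\log_2\log_2G$.

**Lower bound.** Use the pool of App. A.7 with $K=\Lambda=N=2^h$. Its spread is at most $2N^N$. The largest $h$ with $2N^N\le G$ is $(1-o(1))\log_2\log_2G$, and Eq. 6 then equals $(\alpha+o(1))h$. □

### A.9 Proposition 1: the threshold policy

Take $q=0$, $c_t=1$ and $o_t=0$. Set $p^{\rm cr}_m=0$ for $m<K$, $p^{\rm cr}_K=1$ and $p^{\rm cw}_m=p^{\rm cr}_m+1$. Every switching tax equals 1, so $\rho=1$. The requirements are
$$K,\ \underbrace{1,\dots,1}_{\lceil\sqrt K\rceil},\ 2,3,\dots,K.$$

A policy that drops to tier 1 and then follows the forced upgrades pays $K-1$ upgrade taxes, so $\kappa=K-1$ and the threshold is $\sqrt K$. Holding tier $K$ costs rent 1 per step. The threshold policy therefore drops at the last step with requirement 1. It pays one downgrade tax and $K-1$ upgrade taxes, so its excess is at least $K$.

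The comparison plan uses tier $K$ at the first and last steps and tier $K-1$ in between. Its only upgrade is forced, and its excess is 2. For $K\ge8$ we have $K/2>1+\sqrt K$. The floor is $F=3$, so the threshold policy's bill is at least $K+3$ and the plan's bill is 5. □

The step of the earlier proof that does not extend beyond two tiers is the inequality $U_e^{\rm OPT}\ge U_e$ in case (c) of Anonymous (2026, App. M.2). A plan that drops to an intermediate tier can avoid almost all of the upgrade taxes.
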